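# Online Mechanism Design for Cloud Computing with Demands Close to Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online allocation and pricing in a cloud of $C$ instances where one job may demand up to $n_{\max}>C/2$ instances, lengths lie in $[1,\kappa]$, and an interrupted job must start over. We ask how much the instances left free by the largest job are worth. Put
$$m=\frac{C}{C-n_{\max}+1},\qquad \rho=\frac{m}{1-(m\kappa)^{-1/\kappa}}.$$
As $m\kappa\to\infty$, we obtain competitive ratio $(1+o(1))\rho$ with a deterministic dominant-strategy incentive compatible (DSIC) mechanism that knows $C$, $n_{\max}$ and $\kappa$. Agents may misreport every parameter, provided they report neither an earlier release nor a later deadline. No deterministic online algorithm has ratio below $(1-o(1))\rho\lfloor m\rfloor/m$. The optimal ratio is thus determined, including its leading constant, when $m$ is an integer or tends to infinity. It is determined within a factor $2+o(1)$ otherwise.

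## 1 Introduction

A single customer may ask for nearly all of a computing cluster. While such a job runs, the provider must turn away most other requests or discard the work done so far. A natural safeguard is to cap demands slightly below the capacity. This paper determines what the cap buys, and how to obtain the benefit from selfish customers.

### 1.1 Existing Mechanisms for Large Demands

Liu et al. [2014] proposed two mechanisms for this setting. Both give a job of value $v$ the priority $v\chi^{\delta}$, where $\chi>1$ and $\delta$ is its completed fraction. Their greedy mechanism $\Gamma_G$ has ratio $O(\kappa)$ when $n_{\max}\le C/2$, and unbounded ratio when $n_{\max}=C>2$. Their knapsack mechanism $\Gamma_D$, designed for large demands, has ratio $n_{\max}\chi/(1-\chi^{-1/\kappa})+1$. This exceeds $e\,n_{\max}\kappa$, so it barely responds to a slightly lower cap.

These rules also have an incentive problem. Although they are stated to be DSIC, a higher bid can turn a winner into a loser.

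**Example 1.** Let $C=1$, so that both rules run the feasible job of highest priority. Choose $0<\epsilon<1$ with $1+2\epsilon<\chi^{1/3}$. Four jobs have (release, deadline, length, value)
$$(0,6,3,v),\quad(0,1,1,1),\quad(1,4,1,1+2\epsilon),\quad(2,3,1,2\chi).$$
If $v=1-\epsilon$, jobs 2, 3, 4 and 1 are completed in that order. If $v=1+\epsilon$, job 1 starts at once, keeps job 3 waiting, and is interrupted by job 4. Job 3 then runs at time 3, and job 1 misses its deadline. No payments make such a rule DSIC.

The difficulty is that a job with growing priority creates a backlog, which can block its next attempt.

### 1.2 Online Mechanism Design with Restarts

There are finitely many jobs. Job $j$ has type $\theta_j=(r_j,d_j,n_j,l_j,v_j)$, with $n_j\in\{1,\dots,n_{\max}\}$, $l_j\in[1,\kappa]$, $d_j\ge r_j+l_j$ and $v_j>0$. Here $n_{\max}\le C$ and $\kappa$ is an integer. The job is revealed at time $r_j$. It yields $v_j$ if it holds $n_j$ of the $C$ interchangeable instances for $l_j$ consecutive units of time within $[r_j,d_j]$. Schedules are piecewise constant on half-open intervals.

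A mechanism knows $C$, $n_{\max}$ and $\kappa$. It is *$R$-competitive* if the optimal offline welfare, OPT, is always at most $R$ times its own.

Utilities are quasi-linear. An agent may misreport all five parameters, but cannot report an earlier release or a later deadline. Our mechanisms run a job only within its reported window, give it exactly its reported demand, and stop it upon completion. Understating the demand or length is therefore useless.

**Definition 2.** Write $\theta\succeq\theta'$ if $r\le r'$, $d\ge d'$, $n\le n'$, $l\le l'$ and $v\ge v'$. An allocation rule is *strongly monotone* if the following holds for every job $j$, all reports of the others, and all $\theta\succeq\theta'$. If $j$ is not completed under $\theta$, then it runs under $\theta$ at every time at which it runs under $\theta'$.

**Lemma 3.** *A strongly monotone rule is DSIC and individually rational when each completed job pays its critical value, the infimum of the values with which it would be completed.*

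*Proof.* Completion under $\theta'$ implies completion under every $\theta\succeq\theta'$. Each agent therefore faces a threshold price independent of its reported value. A smaller window, larger demand or larger length cannot lower this price. ∎

### 1.3 Our Results

Let $u=C-n_{\max}+1$, the smallest demand that does not fit beside a largest job. Put $m=C/u$, $N=m\kappa$ and $\rho=m/(1-N^{-1/\kappa})$. Elementary estimates give
$$\frac N{\ln N}\le\rho\le m+\frac N{\ln N},\qquad 1-e^{-cx}\ge c(1-e^{-x})\quad(0\le c\le1,\ x\ge 0).\tag{1}$$

**Theorem 4.** *Assume $n_{\max}>C/2$. As $N\to\infty$, uniformly in $C$, $n_{\max}$ and $\kappa$:*

*(i) every deterministic online algorithm has competitive ratio at least $(1-o(1))\rho\lfloor m\rfloor/m$;*

*(ii) some deterministic, DSIC and individually rational mechanism has competitive ratio at most $(1+o(1))\rho$.*

The proof has three parts.

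1. (Section 2) We prove the lower bound, without any incentive constraint.
2. (Section 3) We design a mechanism $\Gamma_T$ with ratio $(1+o(1))\rho$ when $m\ge\lceil\ln^2N\rceil^{10}$.
3. (Section 4) We design a mechanism $\Gamma_L$ with ratio at most $(1+o(1))m\kappa/\ln\kappa$ as $\kappa\to\infty$. It covers the remaining range.

For $n_{\max}=C$, the optimal ratio is $(1+o(1))C$ when $\kappa=o(\ln C)$. It is $(1+o(1))C\kappa/\ln(C\kappa)$ when $\kappa/\ln(C\kappa)\to\infty$. For $C\to\infty$, lowering the cap from $C$ to $C-1$ asymptotically halves the optimal ratio.

### 1.4 Related Work

Porter [2004] and Hajiaghayi et al. [2005] developed truthful scheduling of reusable resources. Lemma 3 is their critical-value argument. Exponential priorities appear in Hajiaghayi et al., who obtain ratio 5 for equal lengths.

For one machine and resumable jobs, Dürr et al. [2009] proved that the optimal ratio is $\Theta(\kappa/\ln\kappa)$, sharpening a lower bound of Ting [2008]. They discount a job's value exponentially in its remaining length, an idea we reuse. Chen et al. [2016] give a truthful single-machine ratio of essentially $\kappa/\ln\kappa$, stated for both resumption and restarts, with a matching lower bound. The formula for $C=1$ is thus theirs. We prove that case afresh, because Example 1, with rescaled values, also applies to the exponentially discounted priority under restarts.

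Iwama and Zhang [2010] studied how extra capacity makes the removable online knapsack problem competitive, and Chan et al. [2017] treated a multidimensional version. Their items have no durations and are not strategic. Our lower bound nests the knapsack adversary, which offers ever better small items against one large item, inside the single-machine adversary of Ting and Dürr et al.

Randomization [Canetti and Irani 1998] and deadline slack [Azar et al. 2015] give better ratios in related models. We use neither. For general demands with $n_{\max}>C/2$, the best earlier deterministic bound known to us is that of $\Gamma_D$.

## 2 A Lower Bound

*Proof of Theorem 4(i).* Let $M=\lfloor m\rfloor$. Take an $R_0$-competitive algorithm, any $R>R_0$, and $\eta>0$ with $(1+\eta)R_0<R$.

Release the job $(0,\kappa,n_{\max},\kappa,1)$. All other jobs are *small*: they have length 1, zero laxity, demand $u\le n_{\max}$ and distinct release times. They arrive in $\kappa$ rounds, round $i$ within $[i-1+\frac{2i-1}{4\kappa},\,i-1+\frac{2i}{4\kappa}]$. Any choice of $M$ jobs from each round is feasible.

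If the algorithm starts a small job, the input ends, and that is the only job it can complete. It must therefore refuse a small job of value $y$ whenever $R_0y$ is less than the current optimum.

Let $W$ be the total value of the last $M$ jobs of each earlier round. A round opens with $M$ jobs of value $x=1/R$, which are refused because the optimum is at least 1. While $Rx<W+Mx$, release $M$ jobs of value $(1+\eta)x$ and update $x$. These too are refused, since $R_0(1+\eta)x<W+Mx$. The algorithm thus earns at most 1.

If $R<M$, the first round would make the optimum arbitrarily large. Hence $R_0\ge M$. Each round now ends with $x\ge\max\{1/R,\,W/(R-M)\}$. It increases $W$ by at least $M/R$, and also by a factor of at least $R/(R-M)$. At the end, $W<R$.

Put $\rho_0=\rho M/m\le M(1+\kappa/\ln N)$. We may assume $R_0<R<\rho_0$. If $\kappa\le\sqrt{\ln N}$, the bound $R_0\ge M$ suffices. Otherwise $i_0=\lceil R/M\rceil=o(\kappa)$ and $R\le N$. After $i_0$ rounds we have $W\ge1$, so $(R/(R-M))^{\kappa-i_0}\le N$. By (1),
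$$R\ge\frac M{1-N^{-1/(\kappa-i_0)}}\ge\Big(1-\frac{i_0}\kappa\Big)\rho_0.$$
Letting $R\downarrow R_0$ completes the proof. ∎

## 3 A Ticket Based Mechanism

In this section $N$ is large, and
$$K=\lceil\ln^2N\rceil,\qquad B=N/K^{10},\qquad\gamma=B^{1/K}=1+o(1),\qquad\alpha=1-4/\ln N.$$

**Theorem 5.** *Assume $m\ge K^{10}$. The allocation rule of $\Gamma_T$ is feasible, strongly monotone and $(1+o(1))\rho$-competitive.*

The rule has two layers. A virtual layer decides when each job may try to run, using only that job and those ranked above it. A physical layer protects a running wide job with a growing price. The virtual layer never observes the physical one, so a backlog cannot feed back into it.

### 3.1 The Allocation Rule

Divide time into *blocks* $[k\kappa,(k+1)\kappa)$, and each block into $K$ equal half-open *slots*. Let $\sigma(t)=\lfloor tK/\kappa\rfloor$ and
$$H(t)=\{t'\le t:\sigma(t')\ge\sigma(t)-K\}.$$
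This window contains $[t-\kappa,t]$ and lies within the current and previous blocks.

A job is *narrow* if $n_j\le C/K^4$, and *wide* otherwise.

- A narrow job has *weight* $\omega_j=\min\{1,n_j/u\}$ and *score* $p_j=v_j/\omega_j$.
- The score $p_j$ of a wide job is the largest power of two not exceeding $v_jB^{-l_j/\kappa}/(2K^3)$.

Jobs are ranked by score. Ties favor wide jobs, and then follow a fixed order of identities. "Higher" and "lower" refer to this ranking. Improving a report in the order $\succeq$ never lowers its rank.

**The virtual layer.** Job $j$ *waits* at time $t$ if $r_j\le t\le d_j-l_j$ and it has not retired by $t$. Waiting does not depend on actual completion. Among narrow jobs with score above $x$, let $V(t,x)$ be the total value of those that wait at some time in $H(t)$. Let $U(t,x)\le V(t,x)$ be the total value of those released in $H(t)$.

Job $j$ is *active* at $t$ if no higher wide job is active at any time in $H(t)$, and the appropriate condition holds:

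- If $j$ is wide, it waits at $t$ and $V(t,p_j)<p_j/K$.
- If $j$ is narrow, there is a slot $S$ such that $j$ waits at some time in $S\cap H(t)$, and the higher narrow jobs that do so weigh less than $K^2$ in total.

At time $t$, a price $x$ is *outbid by narrow jobs* if $U(t,x)\ge\alpha x$. It is *outbid by a wide job* $i$ if $i$ is active and $Kp_i>x$. If a price is outbid, so is every smaller price.

Suppose that $j$ waits at a slot boundary $a\ge r_j+\kappa$. It *retires* at $a+\kappa$ in either of two cases:

- It is narrow and active throughout $[a,a+\kappa)$.
- It is wide and active at $a$, and $K^3p_j$ is not outbid during $[a,a+\kappa)$.

By induction on rank, the waiting and activity of a job depend only on its report and those of higher jobs. At most one wide job is active at a time. A wide job that is active in a slot is active at its first waiting time in that slot.

**The physical layer.** Whenever no run is in progress and an uncompleted wide job $w$ is active, a *run* of $w$ starts. If it starts at $t_0$, its *price* is
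$$\pi(t)=K^3p_w\gamma^{\sigma(t)-\sigma(t_0)}<v_w\qquad(t_0\le t\le t_0+l_w).$$
Let $t_N$ and $t_W$ be the first times in $[t_0,t_0+l_w)$ at which $\pi(t)$ is outbid by narrow jobs and by a wide job, respectively. Either is $t_0+l_w$ if there is no such time. Both exceed $t_0$. The run is in progress on $[t_0,f)$, where $f=\min\{t_N,t_W\}$.

For a narrow job $j$ released after $t_0$, let $b_j$ be the largest power of two strictly below $p_j$. The job is *exempt* from this run if $\omega_j\le1/K$ and the other narrow jobs released in $(t_0,r_j]$ with score above $b_j$ have total value below $b_j/K$. Improving a report preserves exemption.

The run *holds* a non-exempt narrow job $j$ at time $t$ if
$$t_0<r_j\le t<t_N,\qquad p_j\le\pi(t),\qquad\text{and, if }t\ge t_W,\quad p_j\le K\pi(t_W).$$
Thus a hold can outlast its run. A narrow job runs at $t<d_j$ exactly when it is active, uncompleted and not held.

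We record four facts.

**(F1)** *If a wide job is active at $t$, no higher wide job waits at $t$.* Such a job would itself be active.

**(F2)** *If a wide job $j$ is active at $t$, any run of another job in progress at $t$ started before $r_j$ and has price at least $Kp_j$.* The run started within $H(t)$, so its job is lower than $j$. Now apply (F1) at its start, and note that it is not outbid at $t$.

**(F3)** *If a wide job $i$ ends a run by outbidding it, a run of $i$ starts at once.* By (F1), $i$ was released after $t_0$, so it is uncompleted.

**(F4)** *Consider the narrow jobs with score above $p_w$ that are released by $t_0$ and wait in $H(t_0)$ or later. Their total value is below $p_w/K$, and their total weight is below $1/K$.* All of them are counted in $V(t_0,p_w)$.

### 3.2 Feasibility and Incentives

**Lemma 6.** *The rule is feasible, and every job that retires is completed.*

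*Proof.* A narrow job has $n_j\le\omega_jC/K^4$. The window $H(t)$ meets at most $K+1$ slots, each of which activates weight at most $K^2+1$. The active narrow jobs therefore fit when no run is in progress.

During a run of $w$, all active narrow jobs have score above $p_w$. Those that run fall into three groups.

- Those released by $t_0$ weigh less than $1/K$, by (F4).
- Those released later with score above $\pi(t)$ weigh less than $\alpha$, since the run is not outbid.
- The others are exempt and have scores in $(p_w,K^3Bp_w]$, so $b_j$ takes at most $\log_2N$ values. For each value, the exemption of the last released job bounds their total weight by $2/K$.

The sum is below 1. These jobs thus use at most $u-1=C-n_{\max}$ instances.

Suppose $j$ retires at $a+\kappa$. Since $a\ge r_j+\kappa$, runs started before $r_j$ have ended by $a$, and so have their holds. If $j$ is narrow, it runs from $a$ until completed. If it is wide and uncompleted, it is running at $a$ by (F2), and it is not outbid before completion. ∎

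**Lemma 7.** *The rule is strongly monotone.*

*Proof.* Let $\theta\succeq\theta'$ be reports of $j$, and suppose $j$ is not completed under $\theta$. Primes refer to $\theta'$. By Lemma 6, $j$ never retires under $\theta$. Call a job *upper* if it is higher than $j$ under $\theta$. Upper jobs wait and are active at the same times in both executions. The executions agree entirely before $r_j$.

*Case 1: $j$ is wide under $\theta$.* It is then wide under $\theta'$, and activity under $\theta'$ implies activity under $\theta$. Let a run of $j$ start at time $t$ under $\theta'$.

Suppose another job's run is in progress at $t$ under $\theta$. By (F2), it started before $r_j$. Let $t_1\le t$ be the first time $j$ is active under $\theta$. The schedules agree before $t_1$, because a wide job affects others only through its activity. On $[t_1,t]$ the run's price is at least $Kp_j$, so only upper jobs can outbid it. It is therefore in progress at $t$ under $\theta'$ too, a contradiction.

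Hence $j$ is running at $t$ under $\theta$, and its price from then on is at least its price under $\theta'$. Only upper jobs can outbid it, and they then outbid the primed run as well.

*Case 2: $j$ is narrow under $\theta$.* Let $j$ run at time $t$ under $\theta'$. We show that under $\theta$ it is active and not held at $t$.

Activity is immediate if $j$ is narrow under $\theta'$. Otherwise, let its primed run start at $a$. That run has price below $v_j'\le p_j$ and is not outbid through $t$. So no upper wide job is active in $H(a)\cup(a,t]\supseteq H(t)$. Consider the upper narrow jobs that have waited in the slot of $a$ by time $t$. Those released by $a$ weigh less than $1/K$, by (F4). Those released in $(a,t]$ weigh less than $\alpha$. This slot therefore activates $j$.

Now suppose that a run with start $t_0<r_j$ holds $j$ at $t$ under $\theta$. The same run starts under $\theta'$, with the same price function. During its planned duration, $j$ contributes no more to $U$ under $\theta'$ than under $\theta$. Also, $j$ did not outbid it on arrival under $\theta$. Thus
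$$t<t_N\le t_N',\qquad v_j\le\pi(r_j).\tag{2}$$
If $t<t_W'$, the run would be in progress at $t$ under $\theta'$, and $j$ would be either held or unable to have a run of its own. So $\tau:=t_W'\le t$. Let $i$ be the wide job that outbids at $\tau$ under $\theta'$, and let $p_i$ be its score there.

- If $j$ is narrow under $\theta'$, then $p_i<p_j'$, because $\tau\in H(t)$. Since $j$ is not held, $K\pi(\tau)<p_j'\le p_j$.
- If $j$ is wide under $\theta'$, its run started at some $a\in[\tau,t]$, and $\tau\in H(a)$. Hence $p_i\le p_j'\le v_j/K^3$, and $K\pi(\tau)<K^2p_i<v_j\le p_j$.

In both cases $K\pi(\tau)<p_j$. If $\tau<r_j$, then $t_W=\tau$, which contradicts the hold under $\theta$. So $\tau\ge r_j$, and (2) gives $v_j\le\pi(\tau)$.

This rules out the wide case. In the narrow case it gives $\omega_j=v_j/p_j<1/K$. Moreover $p_i\le b_j$ and $V'(\tau,p_i)<p_i/K$. Hence $j$ is exempt under $\theta$, a contradiction. ∎

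### 3.3 Competitive Analysis

Let $A$ be the welfare of the mechanism. Call $\bar\pi=\pi(f)$ the *final price* of a run, and let $E$ be the sum of all final prices.

Let $P_S$ and $P_k$ be the highest prices of runs in progress during slot $S$ and block $k$. Let $\phi_k$ be the highest score of a wide job active in block $k$. Empty maxima are zero. Put
$$\Phi=\sum_k\phi_k,\qquad\psi_k=\max_{|k'-k|\le1}\max\{\phi_{k'},P_{k'}/K\}.$$
Then $\sum_kP_k\le2E$ and $\sum_k\psi_k\le3\Phi+6E/K$.

Let $Y$ consist of the completed narrow jobs, together with the narrow jobs released during a run with score above its current price. For one run and one slot, jobs of the second kind have total value below $\bar\pi$, since they do not outbid the run. So the total value of $Y$ satisfies
$$v(Y)\le A+(K+1)E.$$

A narrow job $j$ has a *ticket* for a slot $S$ in block $k$ if it waits at some time in $S$, $p_j>\psi_k$, and the higher narrow jobs waiting in $S$ weigh less than $K^2$.

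**Lemma 8.** *Suppose $j$ has a ticket for $S$ and is never completed. Then a run with final price at least $p_j$ is in progress at $r_j$, and either $j\in Y$ or $p_j\le P_S$. Also, the tickets of any job lie in at most four blocks.*

*Proof.* Let $a$ be the first waiting time of $j$ in $S$. A ticket keeps $j$ active throughout $[a,a+\kappa)$. If $j$ is not completed, some run holds it at a time $t\in[a,a+l_j)$.

If $t\ge t_W$, then by (F3) the outbidder $i$ started a run at $t_W$, in block $k-1$, $k$ or $k+1$. This gives $p_j\le K\pi(t_W)<K^2p_i\le\psi_k$, which is false. So the run is in progress throughout $[r_j,t]$, and $p_j\le\bar\pi$. If $j\notin Y$, then $p_j\le\pi(r_j)\le\pi(a)\le P_S$.

The ticketed slots that begin before $r_j+\kappa$ lie in two blocks. The first later one makes $j$ retire within time $\kappa$, so the rest lie in two more. ∎

Let $y_k$ be the total value of the jobs of $Y$ with a ticket in block $k$. Then $\sum_ky_k\le4v(Y)=O(K(A+E))$. Every narrow job $j$ that waits in a slot $S$ of block $k$ satisfies
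$$j\in Y\text{ and has a ticket for }S,\qquad\text{or}\qquad p_j\le P_S+\psi_k+y_k/K^2.\tag{3}$$
To see this, suppose $p_j>P_S+\psi_k$. If $j$ has a ticket, it lies in $Y$ by Lemma 8. Otherwise, higher jobs of total weight at least $K^2$ have tickets. They lie in $Y$, so $y_k\ge K^2p_j$.

Define $z_k=\sum_{k'=k-1}^k(P_{k'}+\psi_{k'}+Ky_{k'})$. Then $Z:=\sum_kz_k=O(\Phi+K^2(A+E))$. By (3),
$$V(t,x)\le y_{k-1}+y_k<x/K\qquad\text{for }t\text{ in block }k\text{ and }x>z_k.\tag{4}$$

**Lemma 9.** *Both $\Phi$ and $\sum_k\psi_k$ are $O((A+E)/K)$.*

*Proof.* Let $j$ attain $\phi_k>0$, and let $a$ be its first active time in block $k$. Then $a$ is $r_j$ or a slot boundary.

- If $j$ is never completed, (F2) gives $\phi_k\le P_k/K$.
- If $K^3p_j$ is outbid during $[a,a+\kappa)$, then $\phi_k\le(\phi_k+\phi_{k+1})/K^2$ or, by (4), $\phi_k\le(z_k+z_{k+1})/K^3$.
- Otherwise $j$ is completed, and either $a<r_j+\kappa$ or $j$ retires by $a+\kappa$. This happens in at most four blocks per job, and $\phi_k\le v_j/K^3$.

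Summing gives $\Phi\le2E/K+2\Phi/K^2+2Z/K^3+4A/K^3$. Substituting the bound on $Z$ proves the lemma. ∎

**Lemma 10.** *$E\le(1+o(1))A$.*

*Proof.* A completed run has $\bar\pi<v_w$. Call a run *minor* if the next run has final price at least $K^2\bar\pi$. Minor runs contribute at most $E/K^2$. By (F3), they include all runs ended by wide jobs.

Consider a run that is neither completed nor minor. It was outbid by narrow jobs. By (F4), the narrow jobs released in $(t_0,f]$ with score above $\bar\pi$ have total value at least $\alpha'\bar\pi$, where $\alpha'=\alpha-K^{-4}$.

Let $T=\{t>t_0:t_0\in H(t)\}$. This interval contains $(t_0,t_0+\kappa]$ and ends at a slot boundary. At times $t\ge f$ in $T$, the jobs just found are counted in $V(t,\bar\pi)$, so any active wide job has score above $\bar\pi$. Since the run is not minor, no run starts in $T$. The intervals $T$ of such runs are therefore disjoint, and at most one such run starts in each block.

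Let $t_0$ lie in block $k$. By Lemma 9, the runs with $\bar\pi\le\psi_k+\psi_{k+1}$ contribute $O((A+E)/K)$. For any other, let $G$ be the set of narrow jobs released in $T$ with score above $\bar\pi$. By Lemma 8, every job of $G$ with a ticket is completed.

If all jobs of $G$ have tickets, their value is at least $\alpha'\bar\pi$. Otherwise some job of $G$ has no ticket for its release slot, so higher jobs of total weight at least $K^2$ have tickets for that slot. By (F4), all but weight $1/K$ of them belong to $G$. In either case the completed jobs of $G$ are worth at least $\alpha'\bar\pi$.

Hence $E\le A/\alpha'+O((A+E)/K)$, as required. ∎

*Proof of Theorem 5.* By Lemmas 6 and 7, it remains to bound OPT. Take an optimal schedule without interruptions. By interval coloring, assign each of its jobs to $n_j$ fixed instances. Jobs that the mechanism completes, or that lie in $Y$, contribute $O(KA)$. Every other job never retires, and so waits at its start time in OPT.

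*Narrow jobs.* Since $v_j\le p_jn_j/u$, their value is at most $m$ times the largest sum of their scores on one instance. Start times on an instance are at least 1 apart. Apply (3) at each of them. The last two terms sum to at most
$$\kappa\sum_k(\psi_k+y_k/K^2)=O(\kappa A/K).$$
Charge each term $P_S$ to the run attaining it. Counting backward from $i=0$, the $i$-th charge to a run is at most $\gamma\bar\pi B^{-i/\kappa}$. These terms therefore sum to at most $\gamma E/(1-B^{-1/\kappa})$.

*Wide jobs.* If OPT starts $j$ in block $k$, then $p_j\le z_k+\phi_{k-1}+\phi_k$. Otherwise (4) would make $j$ active with score above $\phi_k$. By convexity,
$$v_j\le4K^3B^{l_j/\kappa}p_j\le4K^3(1+Bl_j/\kappa)p_j.$$
The wide jobs of OPT split into at most $K^4$ sequences of non-overlapping jobs. In one sequence, at most $\kappa$ jobs start in a block, and their total length is at most $2\kappa$. Since $\kappa\le B$, wide jobs contribute
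$$O\big(K^7B(Z+\Phi)\big)=O(K^9BA)=O(NA/K).$$

Altogether,
$$\mathrm{OPT}\le\Big(\frac{(1+o(1))\,m}{1-B^{-1/\kappa}}+O(N/K)\Big)A.$$
As $\ln B=(1-o(1))\ln N$, the right side is $(1+o(1))\rho A$ by (1). ∎

## 4 A Lane Based Mechanism

When $m$ is small, there is too little room to serve many jobs of demand $u$ together. We instead serve short jobs in quick succession. In this section $\kappa$ is large, and we redefine
$$K=\lceil\ln^2\kappa\rceil,\qquad B=\kappa/K^3,\qquad\gamma=B^{1/K},\qquad L=\kappa/K.$$

**Theorem 11.** *The allocation rule of $\Gamma_L$ is feasible and strongly monotone. As $\kappa\to\infty$, it is $(1+o(1))m\kappa/\ln\kappa$-competitive, uniformly in $C$ and $n_{\max}$.*

### 4.1 Running One Job at a Time

In this subsection $\kappa$ need not be an integer. A job is *short* if $l_j\le L$, and *long* otherwise. The score $p_j$ of a short job is the largest even power of $\gamma$ not exceeding $v_j$. That of a long job is the largest odd power not exceeding $v_j/B$. Rank jobs by score, then by earlier release, then by identity. Again, improving a report never lowers its rank.

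Waiting is defined as before, with the following retirement rule. A job is *clear* at $t$ if it waits and no higher job is active during $(t-\kappa,t]$. A short job is *active* whenever it waits, and a long job whenever it is clear. A job *retires* at $t$ if it was clear throughout $[t-2\kappa,t)$. These notions again depend only on the job and on higher jobs.

The *price* is $p_j$ while a short job $j$ runs, $p_j\gamma^{(t-t_0)/L}$ while a long job $j$ started at $t_0$ runs, and zero when nothing runs. At each time, after any completion, the highest uncompleted active job takes over if its score exceeds the price.

**(G1)** *If $j$ is clear at $t$, no higher job waits at $t$.* Such a job would be clear, and hence active.

**(G2)** *If $j$ is clear and uncompleted at $t$, the running job is $j$ or a lower long job started before $r_j$.* The price is at least $p_j$. The running job was active at its start, so it is not higher than $j$. A lower short job would have the same score and class as $j$ and no earlier release, so $j$ would have been preferred to it. For a lower long job, apply (G1) at its start.

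By (G2), every job that retires is completed.

**Lemma 12.** *This rule is strongly monotone.*

*Proof.* Use the conventions of Lemma 7.

*Case 1: $j$ is long under $\theta$.* Let $j$ start at $t$ under $\theta'$. It is then clear at $t$ under $\theta$. If it is not running at $t$ under $\theta$, a lower long job $w$ has run since some $t_0<r_j$. No upper job is active in $(t_0-\kappa,t]$. Thus $j$ is clear at $r_j$, and the price of $w$ is at least $p_j$ on $[r_j,t]$. Nothing displaces $w$ by time $t$ under $\theta'$ either, a contradiction.

So $j$ runs at $t$ under $\theta$, with at least its primed price. A job that displaces it is upper and, by (G1), was released after $t$. That job also displaces the primed run if it is still in progress.

*Case 2: $j$ is short under $\theta$.* Call the executions *aligned* if they have completed the same upper jobs and are performing the same run, of a job other than $j$, at price at least $p_j$. Only an upper job can displace such a run, and it does so in both executions.

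Starting from $r_j$, alignment can therefore fail only at a time $a$ when both prices, before takeover, are below $p_j$ and no uncompleted upper job is active. If $a>d_j-l_j$, then $j$ never runs again in either execution.

Otherwise $j$ starts at $a$ under $\theta$. It is displaced at some $a^*<a+L$ by an upper job of score at least $\gamma p_j$. No uncompleted upper job is active in $[a,a^*)$. Indeed, one with a larger score would displace $j$ sooner. One with an equal score would be short and released by $r_j$, and so already active at $a$.

Under $\theta'$, the price just before the takeover at $a^*$ is thus below $\gamma p_j$. The same upper job takes over, and alignment is restored. Hence $j$ runs under $\theta'$ only during intervals $[a,a^*)$ in which it runs under $\theta$. ∎

**Lemma 13.** *Let $A$ be the welfare of this rule, and let $\mathcal O$ be any subset of the jobs that can be scheduled one at a time. Then $v(\mathcal O)\le(1+o(1))A\kappa/\ln\kappa$, and the long jobs of $\mathcal O$ are worth $O(LA)$.*

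*Proof.* Completed jobs contribute at most $A$. Every other job waits at its start time in the schedule of $\mathcal O$.

Split the rule's schedule into chains of displacements, each ending with the completion of a job of some value $v$ at some time $f$. A long run's price grows by a factor $\gamma$ per $L$ units of time. A short run lasts at most $L$, and its displacement raises the price by a factor of at least $\gamma$. So the price at time $t$ in the chain is at most $\gamma vB^{-(f-t)/\kappa}$.

An uncompleted short job of $\mathcal O$ is worth at most $\gamma^2$ times the price at its start. Such jobs contribute at most
$$\frac{\gamma^3A}{1-B^{-1/\kappa}}=(1+o(1))\frac\kappa{\ln\kappa}A.$$

Let $P_k$ and $\phi_k$ be the suprema of the price and of the active scores in block $k$. The chain bound gives $\sum_kP_k=O(A)$. Call $k$ a *peak* if $\phi_k>0$ and $\phi_k\ge\phi_{k+1},\phi_{k+2}$. Any other positive $\phi_k$ is followed within two blocks by a score of at least $\gamma\phi_k$. Hence
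$$\sum_k\phi_k\le\frac1{1-\gamma^{-1/2}}\sum_{\text{peaks}}\phi_k=O(K)\sum_{\text{peaks}}\phi_k.$$

Let $j$ be the highest job active in a peak $k$, say at time $t$. If $j$ is never completed, $\phi_k\le P_k$. Otherwise charge $\phi_k$ to $v_j$.

A higher job active in blocks $k+1$ or $k+2$ would have the same score and class as $j$, and no later release. It would then have been active at $t$, which is impossible. So $j$ is clear in those two blocks whenever it waits, and it does not wait afterward. Each job is therefore charged at most three times, and $\sum_k\phi_k=O(KA)$.

At most $K$ long jobs of $\mathcal O$ start in block $k$. Each uncompleted one is worth at most $\gamma^2B(\phi_{k-1}+\phi_k)$. Together they contribute $O(BK^2A)=O(LA)$. ∎

### 4.2 Dividing the Capacity

Put $\delta=1/\sqrt{\ln\kappa}$ and $c=\lfloor\delta(u-1)\rfloor$. Call a job *tiny* if $n_j\le c/4$. The mechanism $\Gamma_L$ simulates four independent lanes.

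| Lane | Instances | Jobs considered | Rule |
|---|---|---|---|
| 1 | $n_{\max}$ | all | Section 4.1 |
| 2 | $u-1-2c$ | $n_j\le u-1-2c$ and $l_j\le L$ | Section 4.1, with $L$ in place of $\kappa$ |
| 3 | $c$ | tiny, with $l_j\le L$ | periodic, with $\Lambda=L$ |
| 4 | $c$ | tiny | periodic, with $\Lambda=\kappa$ |

Until it is completed, a job runs whenever at least one lane runs it.

The *periodic rule* divides time into periods of length $\Lambda$ and ranks jobs by $v_j/n_j$, then by identity. Unless it has won an earlier period, a job *enters* each period that meets $[r_j,d_j-l_j]$, at their first common time. It *leads* as long as the higher entrants of that period demand less than $c/4$ in total. It *wins* if it leads until the period ends. Before its deadline, an uncompleted job runs whenever it leads or has won the previous period.

*Proof of Theorem 11.* In the periodic rule, the current leaders and the previous winners each use at most $c/2$ instances. Every winner is completed. The entries of higher jobs do not depend on $j$. So if $j$ is not completed under $\theta$, it leads whenever it would lead under $\theta'\preceq\theta$, and it wins in neither execution.

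Thus every lane is feasible and strongly monotone. Improving a report keeps the job in all of its lanes. A job that $\Gamma_L$ does not complete is completed in no lane, so strong monotonicity passes to $\Gamma_L$.

The welfare $A$ of $\Gamma_L$ is at least that of each lane. Split the jobs of OPT into three groups.

*Tiny jobs.* If there are any, then $c\ge\delta u/4$. Consider a job of a periodic lane that the lane does not complete, and let OPT start it in period $q$. It entered that period and lost. Hence $v_j/n_j\le4A_q/c$, where $A_q$ is the value of the period's winners. The jobs of length at least $\lambda$ that OPT starts in one period demand at most $C\lceil\Lambda/\lambda\rceil$ in total. Using lane 3 for short jobs and lane 4 for long jobs, this group is worth $O(m(L+K)A/\delta)$.

*Other jobs that are long or fit in lane 2.* Each has $n_j\ge(c+1)/4\ge\delta u/8$. They split into at most $8m/\delta$ non-overlapping sequences. By Lemma 13 for lanes 1 and 2, they are worth $O(mLA/\delta)$.

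*All remaining jobs.* Each has $n_j\ge u-2c\ge(1-2\delta)u$, so they split into at most $m/(1-2\delta)$ sequences. By Lemma 13 for lane 1, they are worth at most $(1+o(1))mA\kappa/\ln\kappa$.

Since $(L+K)/\delta=o(\kappa/\ln\kappa)$, the theorem follows. ∎

*Proof of Theorem 4(ii).* If $m\ge\lceil\ln^2N\rceil^{10}$, use $\Gamma_T$. Otherwise $\ln\kappa=(1-o(1))\ln N$, and by (1) the ratio of $\Gamma_L$ is at most $(1+o(1))N/\ln N\le(1+o(1))\rho$. Lemma 3 supplies the payments. ∎

## 5 Conclusion and Future Work

When one job may occupy more than half of a cloud, the optimal deterministic ratio is governed by $m=C/(C-n_{\max}+1)$. For $m\kappa\to\infty$, with $m$ integral or tending to infinity, it is $(1+o(1))\,m/(1-(m\kappa)^{-1/\kappa})$. Incentive compatibility costs nothing to first order in this range, even with private release times and deadlines.

Two questions remain. First, for bounded non-integral $m$, our bounds differ by the factor $m/\lfloor m\rfloor$. Second, our error terms decay slowly and the mechanisms require large parameters. Good constants for small clouds will probably need simpler rules.
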